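\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\title{No General Recipe for Contractive Graph Neural Networks\\ Preserves Expressive Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Graph Neural Network (GNN) is contractive if it never increases the Euclidean distance between two assignments of node features. Contractivity is enforced by recipes such as singular value clipping, in the hope that the resulting models can still approximate every contractive map of interest. For ordinary neural networks this hope was recently confirmed. We prove that for GNNs it fails for every recipe. Take any algorithmically generated family of finite-radius graph models with valid Lipschitz bounds, and any $\varepsilon>0$. We construct a GraphConv network, with triangle counts as an extra input and values in $[-1,1]$, that is $\varepsilon$-Lipschitz on all graphs of degree at most $11$. Its uniform distance from each model of the family is at least $1-L$, where $L$ is the bound of that model, and this trade-off is optimal. Hence no finite-radius architecture that is contractive by construction is universal, even with an arbitrary constant slack in the Lipschitz bound. The Lipschitz constant of a GNN also cannot be computed within any constant factor. Without triangle counts, a lossless recipe does exist. The proof builds on the undecidability theorem behind the refutation of the Aldous--Lyons conjecture.
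\end{abstract}

\section{Introduction}

A Graph Neural Network (GNN) is typically trained once and then applied to graphs of many shapes and sizes. A guarantee of stability should therefore hold on all of these graphs. The basic guarantee is contractivity: a perturbation of the node features is never amplified in the Euclidean norm. It limits the total effect of noise and adversarial attacks, and it is preserved when networks are composed \cite{eliasof}.

Contractivity is easy to impose by shrinking the weights, so the main question is what it costs. Anil, Lucas and Grosse \cite{anil} made this precise by asking for architectures that are $1$-Lipschitz by construction and can approximate every $1$-Lipschitz function. For ordinary networks in the Euclidean norm, Goujon \cite{goujon} and Murari, Furuya and Sch\"onlieb \cite{murari} recently gave a positive answer: networks whose weight matrices have spectral norm at most one are dense in the vector-valued $1$-Lipschitz maps.

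For graphs, Bechler-Speicher and Eliasof \cite{source} set the goal of making any GNN contractive while keeping its expressive power. They showed that clipping singular values makes GCN and GraphConv layers contractive. We show that the full goal cannot be reached, by clipping or by any other method. The obstruction appears as soon as a GraphConv network \cite{morris} is told how many triangles contain each node. This is one of the simplest ways to go beyond the Weisfeiler--Leman (1-WL) test \cite{bouritsas}.

Our main result, Theorem~\ref{thm:main}, applies to any procedure that generates graph models together with valid Lipschitz bounds. The procedure has no time limit. The models may have any finite depth, width and form, and their individual layers need not be contractive. We construct a network with values in $[-1,1]$ and an arbitrarily small Lipschitz constant, such that every generated model with bound $L$ misses it by at least $1-L$. Simply rescaling the network by its layer-by-layer bound achieves this error, so in the worst case no recipe improves on rescaling. The procedure may even search through all proofs in set theory. To locate the boundary, Theorem~\ref{thm:plain} gives a lossless recipe when triangle counts are absent.

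Earlier negative results concern other tasks. Computing the Lipschitz constant of an ordinary network is NP-hard \cite{virmaux}. Output reachability is undecidable for message-passing graph classifiers, while node classifiers on bounded-degree graphs can be verified \cite{salzer}. For some inverse problems, stable and accurate networks exist but cannot be computed from the data \cite{colbrook}. Such results do not exclude a universal architecture that is stable by construction, as \cite{goujon,murari} illustrate. To exclude one, we need an obstruction that applies to all approximations of a network at once.

We obtain it from the theorem of Bowen, Chapman, Lubotzky and Vidick \cite{bclv,bcv} on subgroup tests, which builds on $\mathrm{MIP}^*=\mathrm{RE}$ \cite{mip} and refutes the Aldous--Lyons conjecture. We encode a test by triangles, turn its soundness into an isoperimetric inequality, and deduce that a masked diffusion contracts strongly. A self-referential argument in the style of G\"odel then defeats all certified approximations. A related link between finite approximation and the computability of operator norms was made by Fritz, Netzer and Thom \cite{fnt}.

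\section{Deciding Contractivity of GNNs}
\label{sec:deciding}

In this section we turn a Turing machine into a GNN. The GNN is strongly contractive if the machine runs forever. If the machine halts, the GNN preserves two constant signals on some graph.

\paragraph{Notations.}
Let $D=11$, and let $\cG$ be the class of finite simple graphs of maximum degree at most $D$. For $G=(V,E)$ in $\cG$, we write $A$ for the adjacency matrix and $t_G(v)$ for the number of triangles containing $v$. For $U\subseteq V$, the set $\partial U$ consists of the edges with exactly one endpoint in $U$. Each node has one real input and one real output, so features are vectors $x\in\R^V$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\one$ for the all-ones vector, $\sigma$ for the ReLU, and $\clip$ for the entrywise projection onto $[-1,1]$.

In a graph with node labels, the \emph{type} of depth $0$ of a node is its label. Its type of depth $j+1$ is its label together with the multiset of depth-$j$ types of its neighbors. Types are the colors of the 1-WL test, and graph coverings preserve them.

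\begin{definition}[Local Model]
A \emph{local model of radius $R$} is a family $g$ of continuous maps $g_G:\R^V\to\R^V$, $G\in\cG$, such that $g_G(x)_v$ depends only on the isomorphism class of the $R$-ball of $v$ with its features. The $R$-ball is the subgraph induced by the nodes within distance $R$ of $v$, rooted at $v$. A model is presented by $R$ and a program that evaluates it at rational features to any requested precision. We put
\[
\Lip(g)=\sup_{G\in\cG}\ \sup_{x\ne x^*}\frac{\|g_G(x)-g_G(x^*)\|}{\|x-x^*\|},
\qquad
\dist(g,f)=\sup_{G\in\cG}\ \sup_{x\in[-1,1]^V}\|g_G(x)-f_G(x)\|_\infty .
\]
The model is \emph{contractive} if $\Lip(g)\le1$.
\end{definition}

This is the contractivity of \cite{source}, required on every graph in $\cG$ but only of the network as a whole.

\paragraph{GraphConv with triangle counts.}
A \emph{triangle network} is a model of the form
\[
X^{(0)}=[\,x,\ t_G\,],\qquad
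X^{(l+1)}=\sigma\big(X^{(l)}W_1^{(l)}+AX^{(l)}W_2^{(l)}+\one\, b^{(l)}\big),\qquad
f_G(x)=X^{(m)}u,
\]
with rational weights and rational row vectors $b^{(l)}$ of biases. It is a local model of radius $m+1$. A \emph{plain network} is defined in the same way with $X^{(0)}=x$.

\paragraph{Subgroup tests.}
Let $F(S)$ be the free group on a finite set $S$. Let $Q\subset F(S)$ be finite, and let $\cA$ be a family of subsets of $Q$. A point $v$ of a finite set with a right action of $F(S)$ \emph{passes} if $\{w\in Q: v\cdot w=v\}\in\cA$. The following is the one deep result that we use.

\begin{theorem}[Bowen, Chapman, Lubotzky and Vidick \cite{bclv,bcv}]
\label{thm:bclv}
From a Turing machine $M$ one can compute $S$, $Q$, $\cA$ and a rational $\lambda\in(0,1]$ with the following properties.
\begin{enumerate}
\item[(a)] If $M$ halts, there is a nonempty finite $F(S)$-set in which every point passes.
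\item[(b)] If $M$ does not halt, then in every finite $F(S)$-set at least a $\lambda$ fraction of the points fail.
\end{enumerate}
\end{theorem}

This combines Theorems 7.3 and 7.4 of \cite{bclv}, the second of which is proved in \cite{bcv}. There a test is a distribution over finitely many challenges $(Q_i,\cA_i)$, and the value of an action is the probability that a uniform point passes a random challenge. Some finite action has value $1$ in case (a), and all have value at most $1-\lambda$ in case (b). The form above follows by taking $Q=\bigcup_iQ_i$ and requiring a point to pass every challenge in the support.

\paragraph{From words to triangles.}
The words in $Q$ can be long, and $S$ can be large. We first build a graph of degree at most $D$ in which each word is represented by a single triangle.

\begin{proposition}[Template Graph]
\label{prop:template}
From $S$ and $Q$ one can compute a connected graph $Y\in\cG$, a vertex $y_0$, closed walks $\ell_s$ at $y_0$ for $s\in S$, and the following data for each $w\in Q$: an oriented triangle $\Delta_w$, called a \emph{probe}, and a walk $p_w$ from $y_0$ to a vertex $z_w$ of $\Delta_w$. Let $\cY$ be the $2$-complex obtained by filling every triangle of $Y$ except the probes. Then:
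\begin{enumerate}
\item[(a)] The map $s\mapsto[\ell_s]$ extends to an isomorphism $F(S)\to\pi_1(\cY,y_0)$, which sends $w\in Q$ to $[p_w\Delta_wp_w^{-1}]$.
\item[(b)] The probes are vertex-disjoint, and every other triangle has a vertex that lies on no probe.
\item[(c)] The vertices of the unlabeled graph $Y$ have distinct types of depth $|V(Y)|$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Gamma$ be a ladder with $|S|$ squares and a leaf $o$ attached to one corner. It is triangle-free and has maximum degree $3$. Its fundamental group at $o$ is free of rank $|S|$, and we identify it with $F(S)$ by choosing a basis.

Take the Cartesian product of $\Gamma$ with the path on $\{0,\dots,h\}$, for a large $h$. Orient each edge $uu'$ of $\Gamma$, and add the diagonals from $(u,i)$ to $(u',i+1)$. The resulting graph $Y_0$ has degree at most $3+2+3=8$. Since $\Gamma$ is triangle-free, each triangle of $Y_0$ lies over one edge of $\Gamma$ and is half of a square. Filling all triangles therefore gives the space $\Gamma\times[0,h]$. Put $y_0=(o,0)$, and let $\ell_s$ be the basis loops at level $0$.

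Represent $w\in Q$ by a walk $o=u_0,u_1,\dots,u_k=o$ in $\Gamma$, with $k\ge2$, that visits $o$ only at its ends. Starting from a level $a$, follow
\[
(u_0,a),\ (u_1,a),\ (u_1,a+1),\ (u_2,a+1),\ \dots,\ (u_{k-1},a+k-1),\ (u_k,a+k-1),
\]
and return to $(o,a)$ along the column over $o$. This is a simple cycle $C_w$ that is freely homotopic to $w$. We use disjoint ranges of levels for different words, so these cycles are vertex-disjoint.

Next we attach a disc to each cycle $C_w=(c_j)$. Add a new cycle $(c'_j)$ of the same length, and join $c_j$ to $c'_j$ and $c'_{j+1}$. Triangulate the new polygon by a zigzag of chords, at most two at each vertex. The old vertices now have degree at most $10$, and the new ones have degree at most $6$. The new triangles of the graph are exactly the faces of the disc. Indeed, a triangle with both old and new vertices lies in the band between the two cycles, and the only triangles of a triangulated polygon are its faces.

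Let $\Delta_w$ be any face of the new polygon. No edge joins two different probes, which gives (b). Removing the open face $\Delta_w$ from the disc leaves an annulus with boundary curves $C_w$ and $\Delta_w$. Thus the complex deformation retracts onto $\Gamma\times[0,h]$, and $\Delta_w$, suitably oriented, is freely homotopic to $C_w$. Let $p_w$ climb the column over $o$ to $(o,a)$ and then cross the annulus to a vertex $z_w$ of $\Delta_w$. This gives (a).

Finally, number the vertices constructed so far, all of which have degree at least $2$. Attach a pendant path of length $i$ to the $i$-th one. The result $Y$ has degree at most $11$ and still satisfies (a) and (b). The partition into types is stable at depth $|V(Y)|$. In a stable partition, the distance to any union of classes is constant on each class. The $i$-th leaf is at distance $i$ from the set of vertices of degree at least $3$, so every leaf forms its own class. For $0\le j\le i$, exactly one vertex is at distance $j$ from the $i$-th leaf, and every vertex arises in this way. This proves (c).
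\end{proof}

For $w\in Q$, let $\ell_w$ be the concatenation of the walks $\ell_s^{\pm1}$ that spells $w$. By (a), $\ell_w$ can be changed into $p_w\Delta_wp_w^{-1}$ by finitely many \emph{elementary moves}. Such a move inserts or deletes a backtrack, or exchanges one side of a filled triangle with the other two. We find one sequence of moves for each $w$ by exhaustive search. We then fix an integer $\rho\ge|V(Y)|$ such that all walks in these sequences have length at most $\rho-2$.

\paragraph{Valid nodes.}
Let $G\in\cG$. Put $c(v)=y$ if the node $v$ of $G$ and the vertex $y$ of $Y$ have the same unlabeled type of depth $|V(Y)|$. By (c), this defines a partial map from $V$ to $V(Y)$. A \emph{lift} of a walk in $Y$ is a walk in $G$ that $c$ maps to it. We call $v$ \emph{valid} if $c$ is defined at $v$ and at all its neighbors, and the following hold.
\begin{enumerate}
\item[(V1)] The map $c$ is a bijection from the neighbors of $v$ to the neighbors of $c(v)$.
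\item[(V2)] If $c(v)$ lies on no probe, then $t_G(v)=t_Y(c(v))$.
\item[(V3)] If $c(v)=y_0$, then each $p_w$ has exactly one lift starting at $v$, and the endpoints $v_w$ of these lifts satisfy $\{w\in Q: t_G(v_w)=t_Y(z_w)\}\in\cA$.
\end{enumerate}
When nodes are labeled by their triangle counts, validity is a computable function of the type of depth $|V(Y)|+\rho$.

\begin{proposition}[Sets of Valid Nodes Expand]
\label{prop:expand}
Apply this construction to the test of a machine $M$, and put $\kappa=\lambda/(2|V(Y)|D^\rho)$.
\begin{enumerate}
\item[(a)] If $M$ halts, there is a nonempty graph $H\in\cG$ in which every node is valid.
\item[(b)] If $M$ does not halt, then $|\partial U|\ge\kappa|U|$ for every set $U$ of valid nodes in every $G\in\cG$.
\end{enumerate}
\end{proposition}

\begin{proof}
By (V1), walks lift uniquely for as long as they stay among valid nodes. We first prove that if $c(v)=y_0$ and all nodes within distance $\rho$ of $v$ satisfy (V1) and (V2), then
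\begin{equation}
\label{eq:probe}
\text{the lift of $\ell_w$ from $v$ is closed}\iff t_G(v_w)=t_Y(z_w).
\end{equation}

Say that a triangle $\{c(u),a,b\}$ of $Y$ \emph{closes at $u$} if the neighbors of $u$ over $a$ and $b$ are adjacent. If $u$ and its neighbors satisfy (V1), then $t_G(u)$ is the number of triangles that close at $u$. In that case (V2) says that all triangles at $c(u)$ close at $u$, provided $c(u)$ lies on no probe.

Let $u$ be within distance $\rho-2$ of $v$, and consider a filled triangle at $c(u)$. It has a vertex $a$ on no probe. Let $u'$ be the node over $a$ that is equal or adjacent to $u$. The triangle closes at $u'$, and the resulting triangle of $G$ contains $u$. Hence every filled triangle at $c(u)$ closes at $u$.

This has two consequences. First, our elementary moves do not change the endpoint of a lift from $v$. So the lift of $\ell_w$ is closed exactly when the lift of $p_w\Delta_wp_w^{-1}$ is closed, which happens exactly when $\Delta_w$ closes at $v_w$. Second, $\Delta_w$ is the only triangle at $z_w$ that can fail to close at $v_w$. Together these give \eqref{eq:probe}.

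(a) Take the finite $F(S)$-set from Theorem~\ref{thm:bclv}(a). Since $\pi_1(\cY,y_0)\cong F(S)$, it is the fiber over $y_0$ of a finite covering of $\cY$, with $F(S)$ acting by path lifting. Let $H$ be the $1$-skeleton of this covering. Then $H\in\cG$, and $c$ is the covering map. Condition (V1) holds, and (V2) holds because filled triangles lift to triangles. Every point of the fiber passes, so \eqref{eq:probe} gives (V3).

(b) Call $v\in U$ \emph{deep} if all nodes within distance $\rho$ of $v$ lie in $U$. Let $n_0$ be the number of nodes of $U$ that are not deep. Each of these is within distance $\rho-1$ of the inner endpoint of an edge of $\partial U$, so
\[
n_0\le D^\rho|\partial U|.
\]
Let $Z=U\cap c^{-1}(y_0)$. For each vertex $y$ of $Y$, lifting a fixed shortest path from $y$ to $y_0$ maps the deep nodes over $y$ injectively into $Z$. Hence
\[
|U|\le n_0+|V(Y)|\,|Z|.
\]

For $s\in S$, send $v\in Z$ to the endpoint of the lift of $\ell_s$ from $v$, whenever there is such a lift inside $U$. This partial map is injective, because the reversed walk also lifts uniquely. Extend it to a permutation of $Z$ in any way. These permutations make $Z$ an $F(S)$-set.

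If $v\in Z$ is deep and $w\in Q$, the lift of $\ell_w$ from $v$ stays in $U$, so it ends at $v\cdot w$. By \eqref{eq:probe} and (V3), the point $v$ passes. Theorem~\ref{thm:bclv}(b) now gives $\lambda|Z|\le n_0$. Therefore $|U|\le(1+|V(Y)|/\lambda)\,n_0\le|\partial U|/\kappa$.
\end{proof}

\paragraph{A masked diffusion.}
Our network runs a lazy random walk that is killed at invalid nodes.

\begin{proposition}[From Machines to Networks]
\label{prop:network}
From a Turing machine $M$ and a rational $\varepsilon>0$ one can compute a triangle network $f=f^{M,\varepsilon}$ with values in $[-1,1]$ and $\Lip(f)\le1$ such that:
\begin{enumerate}
\item[(a)] If $M$ halts, there is a nonempty $H\in\cG$ with $f_H(\one)=\one$ and $f_H(-\one)=-\one$.
\item[(b)] If $M$ does not halt, then $\Lip(f)\le\varepsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $P$ be the diagonal projection onto the valid nodes of $G$, and let
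\[
T=I-\frac{\operatorname{diag}(A\one)-A}{2D}.
\]
The matrix $T$ is symmetric and has nonnegative entries. It satisfies $T\one=\one$ and $0\preceq T\preceq I$. Choose $r\ge1$ with $(1-\kappa^2/(4D^2))^r\le\varepsilon$, and put
\begin{equation}
\label{eq:f}
f_G(x)=(PTP)^r\clip(x).
\end{equation}
Each factor is contractive and preserves $[-1,1]^V$. On the graph $H$ of Proposition~\ref{prop:expand}(a) we have $P=I$, which gives (a).

For (b) we use the standard proof of the discrete Cheeger inequality \cite{dodziuk}. Let $\psi$ vanish at all invalid nodes. Proposition~\ref{prop:expand}(b) applies to the level sets of $\psi^2$, so by Cauchy--Schwarz
\[
\kappa\|\psi\|^2\le\int_0^\infty\big|\partial\{\psi^2>s\}\big|\,ds
=\sum_{uv\in E}|\psi_u^2-\psi_v^2|
\le\sqrt{2D}\,\|\psi\|\Big(\sum_{uv\in E}(\psi_u-\psi_v)^2\Big)^{1/2}.
\]
Consequently
\[
\psi^\top T\psi=\|\psi\|^2-\frac1{2D}\sum_{uv\in E}(\psi_u-\psi_v)^2\le\Big(1-\frac{\kappa^2}{4D^2}\Big)\|\psi\|^2 .
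\]
Since $PTP\succeq0$, this bounds $\|PTP\|$ and gives $\Lip(f)\le\varepsilon$.

It remains to realize \eqref{eq:f} as a triangle network. Nonnegative channels can be copied through any number of layers. For integer vectors $z$ and $a$, the indicator of $z=a$ equals
\[
\sigma\Big(1-\sum_i\big(\sigma(z_i-a_i)+\sigma(a_i-z_i)\big)\Big).
\]
Thus two layers compute a one-hot encoding of $t_G$. If $X$ is a one-hot encoding of the depth-$j$ types, the rows of $[X,AX]$ take finitely many integer values and determine the types of depth $j+1$. Two more layers encode those types. By induction we obtain, for $0\le d\le D$, a channel $m_d$ that indicates the valid nodes of degree $d$.

Write $\clip(x)=z^+-z^-$, where $z^\pm=\sigma(\pm x)-\sigma(\pm x-\one)\in[0,1]^V$. For any $z\in[0,1]^V$, the vector $z_d=\sigma(z+m_d-\one)$ is the entrywise product of $z$ and $m_d$. Hence
\[
Pz=\sum_dz_d,\qquad TPz=\sum_d\Big(\Big(1-\frac d{2D}\Big)z_d+\frac1{2D}Az_d\Big)\in[0,1]^V .
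\]
One GraphConv layer therefore maps the channels $(z_d)_d$ to the channels $((TPz)_d)_d$. We apply $r$ such layers to $z^+$ and $z^-$ in parallel, and read out $P(TP)^r(z^+-z^-)=f_G(x)$.
\end{proof}

\section{Certifying Contractivity}
\label{sec:certifying}

A recipe is free to replace a network by a different model whose stability is easier to establish. We now show that this freedom does not help. The reason is that the expansion in Proposition~\ref{prop:network}(a) occurs between two fixed inputs and at every node. Every good approximation inherits it, and the quality of an approximation at these inputs can be checked on finitely many balls.

\begin{definition}[Certification Scheme]
A \emph{certification scheme} is a computably enumerable set $\cC$ of pairs $(g,L)$, where $g$ is a local model, $L$ is rational, and $\Lip(g)\le L$.
\end{definition}

One example lists all GraphConv networks obtained from rational matrices by the singular value clipping of \cite{source}, with $D$ in place of $\|A\|$. Any computable parametrization of contractive local models gives a scheme in the same way. So does any sound verifier, run on all models in turn.

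\begin{theorem}[No Scheme Improves on Rescaling]
\label{thm:main}
From a program enumerating a certification scheme $\cC$ and a rational $\varepsilon>0$, one can compute a triangle network $f$ with values in $[-1,1]$ such that
\[
\Lip(f)\le\varepsilon\qquad\text{and}\qquad\dist(g,f)\ge1-L\quad\text{for all }(g,L)\in\cC .
\]
Moreover, for every $R$ there is a finitely supported distribution $\mu_R$ on pairs $(G,v)$, where $G\in\cG$ and $v$ is a node of $G$, with the following property. Draw $(G,v)\sim\mu_R$ and an independent uniform label $y\in\{-1,1\}$. Then $f_G(y\one)_v=y$ always, while every $(g,L)\in\cC$ of radius at most $R$ satisfies
\begin{equation}
\label{eq:average}
\E\,\big|g_G(y\one)_v-y\big|\ge1-L,
\qquad
\Pr\big[\,y\,g_G(y\one)_v\ge\gamma\,\big]\le\frac12+\frac{L^2}{2\gamma^2}\quad\text{for all }\gamma>0 .
\end{equation}
\end{theorem}

\begin{proof}
For $(g,L)\in\cC$, define a function on rooted graphs by
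\[
\varphi_{g,L}(G,v)=\Big(\frac{g_G(\one)_v-g_G(-\one)_v}{2}\Big)^2-L^2 .
\]
Since $\Lip(g)\le L$ and $\|\one-(-\one)\|^2=4|V|$, every $G\in\cG$ satisfies
\begin{equation}
\label{eq:sound}
\sum_{v\in V}\varphi_{g,L}(G,v)\le0 .
\end{equation}

By Kleene's recursion theorem \cite{rogers}, we can compute a machine $M$ that has access to its own code and acts as follows. It first computes the network $f=f^{M,\varepsilon}$ of Proposition~\ref{prop:network} and its radius $R_0$. For $R\ge R_0$, let $\Omega_R$ be the set of isomorphism classes of $R$-balls $(G,v)$ with
\[
f_G(\one)_v=1\qquad\text{and}\qquad f_G(-\one)_v=-1 .
\]
Here each ball is regarded as a graph in $\cG$. The set $\Omega_R$ is finite and can be computed in exact rational arithmetic. The machine then searches for an $R\ge R_0$, a finite list of pairs $(g_i,L_i)\in\cC$ of radius at most $R$, and positive rationals $a_i$ such that
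\begin{equation}
\label{eq:search}
\sum_ia_i\,\varphi_{g_i,L_i}(G,v)>0\qquad\text{for all }(G,v)\in\Omega_R .
\end{equation}
The list may be empty. Finitely many strict inequalities between computable numbers can be confirmed in finite time when they are true. By interleaving all attempts, we arrange that $M$ halts exactly when \eqref{eq:search} has a solution.

Suppose that $M$ halts. Proposition~\ref{prop:network}(a) gives a nonempty graph $H$ all of whose $R$-balls lie in $\Omega_R$. Each $\varphi_{g_i,L_i}(H,v)$ depends only on the $R$-ball of $v$. Summing \eqref{eq:search} over the nodes of $H$ therefore contradicts \eqref{eq:sound}. Hence $M$ does not halt, and Proposition~\ref{prop:network}(b) gives $\Lip(f)\le\varepsilon$.

It also follows that \eqref{eq:search} has no solution. Fix $R\ge R_0$. The set $\Omega_R$ is nonempty, since otherwise the empty list would be a solution. Consider the convex cone in $\R^{\Omega_R}$ generated by the functions $\varphi_{g,L}$ with $g$ of radius at most $R$. It does not meet the open positive orthant, because a solution with real coefficients could be perturbed to a rational one. A separating hyperplane gives a nonzero vector $\mu_R\ge0$ whose inner product with every element of the cone is nonpositive. Normalize $\mu_R$ to be a probability distribution. For $R<R_0$, take $\mu_R=\mu_{R_0}$.

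Let $(g,L)\in\cC$ have radius at most $R$, and put $\theta=(g_G(\one)_v-g_G(-\one)_v)/2$. We have shown that $\E\,\theta^2\le L^2$. Since
\[
\tfrac12\big|g_G(\one)_v-1\big|+\tfrac12\big|g_G(-\one)_v+1\big|\ge1-\theta
\]
and $\E\,\theta\le L$, the first bound in \eqref{eq:average} follows. It implies $\dist(g,f)\ge1-L$. If both labels are predicted with margin $\gamma$ at $(G,v)$, then $\theta\ge\gamma$, which has probability at most $L^2/\gamma^2$. At every other $(G,v)$, at most one of the two labels is predicted with this margin. This gives the second bound.
\end{proof}

The bound $1-L$ is optimal. The pairs $(Lf^{M,\varepsilon},L)$, over all $M$, $\varepsilon$ and rational $L\in[0,1]$, form a certification scheme, because each factor in \eqref{eq:f} is contractive. They can be added to any scheme, and $\dist(Lf,f)\le1-L$. So the layer-by-layer bound gives the best certified trade-off for $f$, although it exceeds the true Lipschitz constant by a factor of at least $1/\varepsilon$.

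In the next statement, note that the zero model is within distance $1$ of every network with values in $[-1,1]$.

\begin{corollary}[No General Recipe]
\label{cor:main}
Fix rationals $K>1$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] For every computably enumerable family of $K$-Lipschitz local models, one can compute a contractive triangle network, with values in $[-1,1]$, at distance at least $1-\delta$ from every member.
\item[(b)] No algorithm maps all triangle networks to $K$-Lipschitz local models while moving each contractive network by less than $1-\delta$.
\item[(c)] Assume that ZFC proves no false statement of the form ``$g$ is a $K$-Lipschitz local model''. Then one can compute a single contractive triangle network, with values in $[-1,1]$, at distance at least $1-\delta$ from every $g$ for which ZFC proves this statement.
\item[(d)] No algorithm distinguishes triangle networks with $\Lip(f)\le1$ from those with $\Lip(f)\ge K$.
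\end{enumerate}
\end{corollary}

\begin{proof}
(a) Put $\varepsilon=\delta/K$. For each member $g$, let $\tilde g_G(x)=g_G(\varepsilon x)$. The pairs $(\tilde g,\delta)$ form a certification scheme. Let $f$ be the network given by Theorem~\ref{thm:main}. Then $f^*_G(x)=f_G(x/\varepsilon)$ is a contractive triangle network, and $\dist(g,f^*)\ge\dist(\tilde g,f)\ge1-\delta$.

(b), (c) The outputs of an algorithm are computably enumerable, and so are the theorems of ZFC. Apply (a).

(d) By Proposition~\ref{prop:network}, the network $Kf^{M,1/K}$ has Lipschitz constant $K$ if $M$ halts, and at most $1$ otherwise.
\end{proof}

\paragraph{Global information.}
The recipe of \cite{source} lets the weights depend on $\|A\|$, which is not a local quantity. Theorem~\ref{thm:main} covers this case as well. Add to each graph a disjoint clique on $D+1$ nodes with zero features, so that $\|A\|=D$. The outputs on the original nodes then form a local model whose Lipschitz constant is no larger. The outputs of $f$ on these nodes are unchanged. The theorem thus holds with the clique added to every example.

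Some restriction on global computation is necessary. A procedure that receives the whole graph can enumerate the linear regions of $f_G$, compute the Lipschitz constant on that one graph, and divide by it when it exceeds one.

\paragraph{Plain GraphConv.}
Finally, we show that triangle counts cannot be omitted. The following theorem uses the known fact that the local statistics of labeled trees are governed by linear equations; see Elek \cite{elek}.

\begin{theorem}[A Lossless Recipe for Plain Networks]
\label{thm:plain}
From a plain network $f$ and a rational $\delta>0$ one can compute a local model $g$ and a rational $L$ with
\[
\dist(g,f)\le\delta\qquad\text{and}\qquad\Lip(g)\le L\le\Lip(f)+\delta .
\]
In particular, $g/\max(1,L)$ is always contractive, and for contractive $f$ its distance from $f$ tends to $0$ with $\delta$.
\end{theorem}

\begin{proof}
\emph{Smoothing.} Let $f$ have $m\ge1$ layers. Then $f_G(x)_v=\Phi(B,x)$, where $B$ is the $m$-ball of $v$ in the universal cover of $G$, with the features pulled back to it. Define
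\[
g_G(x)_v=\E\,\Phi\big(B,\clip(x+\eta\xi)\big),
\]
where $\xi$ has independent uniform entries in $[-1,1]$, indexed by the nodes of $B$. There are finitely many trees $B$, and each $\Phi(B,\cdot)$ is piecewise affine with rational data. We can therefore compute a rational $\eta\in(0,1]$ for which $\dist(g,f)\le\delta$.

Each partial derivative of the smoothed function on $B$ is an average of difference quotients with step $2\eta$. Its gradient is thus bounded and Lipschitz, with computable constants. The gradient is unchanged when $x$ is truncated to $[-2,2]$. At rational points it is rational and exactly computable, by integration over rational polytopes.

If $G$ has girth greater than $2m$, the nodes of $B$ map to distinct nodes of $G$. Then $g_G(x)=\E f_G(\clip(x+\eta\xi))$ with independent noise on $V$, so $g_G$ is $\Lip(f)$-Lipschitz. Every finite graph has a finite cover of girth greater than $2m$ with a constant number of sheets. Pulling features back to such a cover commutes with $g$ and scales all norms by the same factor. Hence $\Lip(g)\le\Lip(f)$. It now suffices to compute $\Lip(g)$ to any prescribed accuracy.

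\emph{Reduction to finitely many labels.} Let $J$ be the Jacobian of $g_G$ at $x$. Then $\Lip(g)^2$ is the supremum of $\|J\psi\|^2/\|\psi\|^2$ over $G\in\cG$, $x\in[-2,2]^V$ and $\psi\ne0$. By locality, the absolute row sums of $J^\top J$ are at most a computable constant $C$.

For $k>0$ and $s\in\R$, let $\psi^s$ keep the entries of $\psi$ with $s\le\log|\psi_v|<s+k$, and set the others to zero. For nonzero entries $\psi_u$ and $\psi_v$,
\[
\frac1k\int_\R\psi^s_u\psi^s_v\,ds=\psi_u\psi_v\,\max\Big\{0,\ 1-\frac{\big|\log|\psi_u/\psi_v|\big|}{k}\Big\}.
\]
Since $ab\,|\log(a/b)|\le(a^2+b^2)/2$ for $a,b>0$, this differs from $\psi_u\psi_v$ by at most $(\psi_u^2+\psi_v^2)/(2k)$. It follows that
\[
\frac1k\int_\R\|\psi^s\|^2ds=\|\psi\|^2,\qquad
\frac1k\int_\R\|J\psi^s\|^2ds\ge\|J\psi\|^2-\frac Ck\|\psi\|^2 .
\]
So some nonzero $\psi^s$ loses at most $C/k$ in the quotient. After rescaling, its nonzero entries have modulus in $[1,e^k]$. We round these entries and those of $x$ to fine rational grids. The relative change in $\psi$ and the change of $J$ in spectral norm are then as small as we wish, uniformly in $G$.

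Up to any prescribed error, $\Lip(g)^2$ is therefore the supremum of
\begin{equation}
\label{eq:ratio}
\sum_v(J\psi)_v^2\Big/\sum_v\psi_v^2
\end{equation}
over graphs with labels $(x_v,\psi_v)$ from a computable finite alphabet. The depth-$m$ type of a node determines its labeled $m$-ball in the universal cover \cite{krebs}. Both summands in \eqref{eq:ratio} are thus computable rational-valued functions of this type.

\emph{A linear program.} There are finitely many depth-$m$ types $\tau$. Let $\tau^-$ be the truncation of $\tau$ to depth $m-1$, and let $n_\beta(\tau)$ be the number of neighbors of depth-$(m-1)$ type $\beta$ that $\tau$ prescribes. Counting edges shows that the numbers $N_\tau$ of nodes of each type satisfy
\begin{equation}
\label{eq:balance}
\sum_{\tau^-=\alpha}N_\tau\,n_\beta(\tau)=\sum_{\tau^-=\beta}N_\tau\,n_\alpha(\tau)\qquad\text{for all }\alpha,\beta .
\end{equation}

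Conversely, scale any nonnegative rational solution to even integers. Create $N_\tau$ nodes for each $\tau$, and give each of them $n_\beta(\tau)$ half-edges marked $(\tau^-,\beta)$. By \eqref{eq:balance}, the half-edges marked $(\alpha,\beta)$ can be paired with those marked $(\beta,\alpha)$. Induction on the depth shows that each node of the resulting multigraph has its assigned type. A finite simple cover has the same type frequencies and belongs to $\cG$.

The supremum of \eqref{eq:ratio} is therefore the value of a rational linear program: maximize the numerator subject to $N\ge0$, the equations \eqref{eq:balance}, and the condition that the denominator equals $1$. This value is finite and computable.
\end{proof}

\section{Summary}

Once a GNN can count triangles, no algorithm makes it contractive on all bounded-degree graphs while preserving what contractive networks can express. Every certified family of local models misses some contractive network almost as badly as the zero model does, even with an arbitrary constant slack in the Lipschitz bound. Without triangle counts, a lossless recipe exists. These are worst-case statements, and the networks we construct are extremely large. Our lower bounds measure the error at the worst node, or at target nodes drawn from $\mu_R$. We have not determined whether a lossless recipe exists when the error is averaged over all nodes of each graph.

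\end{document}
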